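# The springback principle: optimal black-box recovery for arbitrary signal models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The springback penalty subtracts a multiple of the squared Euclidean norm from the $\ell_1$ norm. We show that this subtraction is not tied to sparsity, and that it determines what an efficient general-purpose algorithm can recover. Every closed set of signals has a springback penalty, and its difference-of-convex algorithm needs only nearest points in the set. If Gordon's theorem guarantees recovery by exhaustive search from $w^2$ Gaussian measurements, then this algorithm recovers the signal robustly from $(2+o(1))w^2$ measurements. The factor two is optimal: below it, there are models that require exponentially many nearest-point queries. Convex penalties admit no such bound. For an arbitrary matrix and convex constraint, we also identify the best error attainable by black-box algorithms and show that the springback iteration attains it. Finally, in the proportional regime, the springback modification of any symmetric or unitarily invariant norm succeeds strictly below the phase transition of that norm.

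**Keywords.** signal recovery, weakly convex penalty, difference-of-convex algorithm, Gaussian width, oracle complexity

## 1 Introduction

We consider the estimation of a signal $\bar x\in\mathbb R^n$ from measurements
$$b=A\bar x+e,\qquad \|e\|\le\tau,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ and $m<n$. Prior knowledge is expressed by a *model*, a closed set $\mathcal M$ containing $\bar x$. Examples are sparse vectors, low-rank matrices and piecewise constant signals. The complexity of the model at $\bar x$ is measured by
$$w=\mathbb E\sup_{a\in\mathcal M}\frac{\langle g,a-\bar x\rangle}{\|a-\bar x\|},\qquad g\sim\mathcal N(0,I_n),\tag{1.2}$$
with the convention $0/0=0$. By Gordon's theorem [12], slightly more than $w^2$ Gaussian measurements allow robust recovery by exhaustive search over $\mathcal M$.

There are two standard ways to avoid this search. The first minimizes a convex penalty [9]. It has a phase transition at the statistical dimension of the descent cone [1], which can be far larger than $w^2$. The second is projected gradient descent, which uses nearest points in $\mathcal M$ [3, 5]. For general non-convex sets, the best guarantee we know requires about $32w^2$ measurements [19]. Moreover, such iterations can fail when further exact measurements are appended [14].

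An, Wu and Yuan [2] sought a penalty combining the tractability of convex methods with the recovery power of non-convex ones. They proposed the springback penalty $\|x\|_1-\frac\alpha2\|x\|^2$ and treated it by the difference-of-convex algorithm (DCA) [22]. Their recovery condition is the same as a classical one for basis pursuit. It also concerns global minimizers, although the penalty is unbounded below along $\ker A$. It thus remained unclear what the negative quadratic term gains in an efficient algorithm.

We answer this question for a general convex function $f$ in place of $\|\cdot\|_1$. The DCA for the penalty $f-\frac\alpha2\|\cdot\|^2$, which we call *DCA-springback*, reads
$$x^{k+1}\in\arg\min_u\big\{f(u)-\alpha\langle x^k,u\rangle:\ \|Au-b\|\le\tau\big\}.\tag{1.3}$$
An algorithm is called *black-box* if it accesses the prior knowledge only through an oracle. It may use $A$ and $b$ freely. Our results are the following.

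- **A factor-two law.** For every model, DCA-springback recovers $\bar x$ from $(2+o(1))w^2$ Gaussian measurements, using polynomially many nearest-point queries (Theorems 4.1 and 6.1). Additional exact measurements never invalidate the guarantee. No black-box algorithm with subexponentially many queries has such a guarantee with a factor below two (Theorem 4.2).
- **The optimal error.** For any matrix and any convex constraint, the best black-box error, in a sense made precise in Section 3.2, is determined by where the feasible set meets the sphere with diameter $[0,\bar x]$. DCA-springback attains it (Theorem 3.2).
- **Beyond the statistical dimension.** For symmetric and unitarily invariant norms in the proportional regime, the springback term saves a number of measurements linear in $n$ (Theorem 5.1).

Improvements over convex thresholds were known for particular structures. Khajehnejad et al. [15] proved one for two-step reweighted $\ell_1$ minimization, under assumptions on the amplitudes. Sakata and Obuchi [21] predicted others by the replica method. Approximate message passing converts denoising bounds into asymptotic thresholds for i.i.d. matrices [4, 10]. With a denoiser tailored to the model, it can need fewer measurements than our bounds require; see [20] for low-rank matrices. Our lower bounds concern black-box algorithms and do not exclude this.

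Section 2 contains preliminaries. Section 3 develops the deterministic theory, Section 4 proves the factor-two law, and Section 5 treats symmetric norms. Section 6 gives an explicit implementation, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, $\mathbb B$ for the unit ball, and $s_+=\max\{s,0\}$. The function $\chi_C$ is $0$ on $C$ and $+\infty$ elsewhere. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. A *Gaussian matrix* has i.i.d. $\mathcal N(0,1/m)$ entries. If $\xi$ is uniform on a centered sphere of radius at most one in a $d$-dimensional subspace, then for every unit vector $\theta$,
$$\mathbb P\{|\langle\theta,\xi\rangle|\ge s\}\le2e^{-ds^2/2}.\tag{2.1}$$

### 2.2 The springback penalty of a model

For a nonempty closed set $\mathcal M$, define
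$$f_{\mathcal M}(u)=\tfrac12\inf\big\{\mathbb E\|a\|^2:\ \mathbb Ea=u\big\},$$
where $a$ ranges over random vectors taking finitely many values in $\mathcal M$. This is the convex hull of $\frac12\|\cdot\|^2+\chi_{\mathcal M}$. It is coercive and lower semicontinuous [13, Section X.1.5], so (1.3) has solutions. With $f=f_{\mathcal M}$ we always take $\alpha=1$. The resulting penalty is
$$\mathcal R_{\mathcal M}(u)=f_{\mathcal M}(u)-\tfrac12\|u\|^2=\tfrac12\inf\big\{\mathbb E\|a-u\|^2:\ \mathbb Ea=u\big\}.$$
It is half the least variance of a mixture of model signals with mean $u$. This construction is known as a quadratic envelope [8].

For $\mathcal M=\{0,\pm2/\alpha\}^n$, a coordinatewise computation gives $\alpha\mathcal R_{\mathcal M}(u)=\|u\|_1-\frac\alpha2\|u\|^2$ on the cube $\|u\|_\infty\le2/\alpha$. So the penalty of [2], restricted to this cube, is a special case.

### 2.3 Gaussian tools

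The following is a form of the low $M^*$ estimate.

**Lemma 2.1.** *Let $T\subset\mathbb B$ be nonempty, let $A$ be Gaussian and let $t>0$. With probability at least $1-e^{-t^2/2}$,*
$$\|v\|\le\|Av\|+\frac{w(T)+2+t}{\sqrt m}\qquad\text{for all }v\in T.$$

*Proof.* Put $\Gamma=\sqrt mA$, and let $\gamma\in\mathbb R$, $h\in\mathbb R^m$ and $g\in\mathbb R^n$ be independent standard Gaussians. Gordon's comparison inequality [12] gives
$$\mathbb E\inf_{v\in T}\big(\|\Gamma v\|+\gamma\|v\|-\sqrt m\|v\|\big)\ge\mathbb E\inf_{v\in T}\big(\|h\|\|v\|+\langle g,v\rangle-\sqrt m\|v\|\big).$$
We have $\mathbb E\gamma_+\le1/2$ and $\mathbb E\big|\|h\|-\sqrt m\big|\le\sqrt2$. Hence $\inf_T(\|\Gamma v\|-\sqrt m\|v\|)$ has mean at least $-w(T)-2$. It is a $1$-Lipschitz function of $\Gamma$, so Gaussian concentration finishes the proof. $\square$

The *statistical dimension* of a closed convex cone $K$ is $\delta(K)=\mathbb E\|P_Kg\|^2$, where $P_K$ is the projection onto $K$. We use three facts from [1].

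- The statistical dimensions of a cone and its polar add up to $n$.
- The cone $\{z_1\le\dots\le z_n\}$ has statistical dimension $\sum_{i\le n}1/i$.
- Let $\delta(f,\bar x)$ be the statistical dimension of the closed cone generated by $\{v:f(\bar x+v)\le f(\bar x)\}$, for convex $f$. If $A$ is Gaussian and $m\le\delta(f,\bar x)-\sqrt{8n\ln(4/\eta)}$, then $\bar x$ is the unique minimizer of $f$ on $\{u:Au=A\bar x\}$ with probability at most $\eta$.

## 3 Deterministic recovery theory

### 3.1 Recovery guarantee using DCA-springback

Let $f(\bar x)<\infty$, and set
$$G(u)=\frac{f(u)-f(\bar x)}\alpha-\langle\bar x,u-\bar x\rangle.$$

**Definition 3.1.** The matrix $A$ has the *springback property* $\mathrm{SB}(q,\beta)$ for $(f,\alpha,\bar x)$ if
$$\|u-\bar x\|\le\beta\|A(u-\bar x)\|+\sqrt{q\,G(u)_+}\qquad\text{whenever }f(u)<\infty.$$

For $q<1$, this says that the penalty grows quadratically along $\ker A$ at a rate exceeding its weak convexity. Conditions of this kind are known to give linear convergence of proximal point methods [17], of which (1.3) is an instance. We need a version with noise.

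**Theorem 3.1 (robust recovery).** *If $A$ has $\mathrm{SB}(q,\beta)$ with $q<1$, then for any $x^0$ the iterates (1.3) satisfy*
$$\|x^k-\bar x\|\le q^k\|x^0-\bar x\|+\frac{4\beta\tau}{1-q}.$$

*Proof.* Put $d_k=\|x^k-\bar x\|$. Since $\bar x$ is feasible in (1.3),
$$G(x^{k+1})\le\langle x^k-\bar x,x^{k+1}-\bar x\rangle\le d_kd_{k+1}.$$
Also $\|A(x^{k+1}-\bar x)\|\le2\tau$. Therefore
$$d_{k+1}\le2\beta\tau+\sqrt{qd_kd_{k+1}}\le2\beta\tau+\tfrac12(qd_k+d_{k+1}).$$
Thus $d_{k+1}\le qd_k+4\beta\tau$, and the claim follows by induction. $\square$

### 3.2 On the optimal black-box error

Propositions 3.1 and 4.1 of [2] give improved bounds when the solution $u$ satisfies $\langle u,u-\bar x\rangle\le0$, an assumption regarded there as only conceptual. It describes the ball bounded by the sphere
$$\Theta=\{u:\langle u,u-\bar x\rangle=0\}$$
with diameter $[0,\bar x]$. We show that this sphere marks the limit of efficient black-box recovery.

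Let $\tau=0$ and $\|\bar x\|=1$. Let $C\ni\bar x$ be a closed convex set, such as a sublevel set of a convex penalty, and put $\mathcal K=\{u\in C:Au=b\}$. Convex recovery requires $\mathcal K=\{\bar x\}$. Define
$$\rho(\varepsilon)=\max\{\|u-\bar x\|:\ u\in\Theta,\ \operatorname{dist}(u,\mathcal K)\le\varepsilon\}.$$
Note that $\rho(0)$ can vanish even when $\mathcal K$ is large.

Guarantees for convex recovery are invariant under rotations and persist when the constraint is tightened. We compare algorithms under the same requirements, up to a tolerance $\varepsilon$. An *$\varepsilon$-copy* of the instance is a compact convex set $C'$ with a signal $x'\in C'$ such that, for some orthogonal matrix $Q$ with $AQ=A$,
$$x'=Q\bar x,\qquad \{u\in C':Au=b\}\subset Q(\mathcal K+\varepsilon\mathbb B).$$
An algorithm may know $A,b,C,\bar x$ and $\varepsilon$, but not $Q$. It accesses $C'$ by asking for maximizers of nonzero linear functions or for nearest points.

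**Theorem 3.2 (optimal error).** *Let $0<\varepsilon<1$.*

*(i) On any $\varepsilon$-copy, run (1.3) with $f=\chi_{C'}$, starting from the feasible point of least norm. Let $\hat x$ be the first point on the polygonal path $x^0,x^1,\dots$ whose norm is at least $\ell=\sqrt{1-\rho(2\varepsilon)^2}-\varepsilon$. Then $\hat x$ is reached within $\lceil1/\varepsilon\rceil$ iterations, and*
$$\|\hat x-x'\|^2\le\rho(2\varepsilon)^2+2\varepsilon.$$

*(ii) For every randomized algorithm making at most $T$ queries, there is an $\varepsilon$-copy on which its output satisfies*
$$\|\hat x-x'\|^2\ge\rho(0)^2-\varepsilon^2$$
*with probability at least $1-2(T+1)e^{-(n-m-1)\varepsilon^2/2}$.*

*Proof.* (i) We may take $Q=I$. Let
$$\phi(u)=\langle u,\bar x-u\rangle=\tfrac14-\|u-\bar x/2\|^2.$$
Suppose $u$ is feasible and $0\le\phi(u)\le\varepsilon/2$. Then some $u'\in\Theta$ has $\|u-u'\|\le2\phi(u)\le\varepsilon$. This point lies within $2\varepsilon$ of $\mathcal K$, so
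$$\|u'\|^2=1-\|u'-\bar x\|^2\ge1-\rho(2\varepsilon)^2.$$
Hence $\|u\|\ge\ell$.

The optimality of $x^0$ gives $\phi(x^0)\ge0$. By continuity, $\phi>\varepsilon/2$ on the path before it stops, and $\phi\ge0$ where it stops. Since $x^{k+1}$ maximizes $\langle x^k,\cdot\rangle$ over a set containing $\bar x$, each iteration begun before stopping satisfies
$$\|x^{k+1}\|^2\ge\|x^k\|^2+2\phi(x^k)>\|x^k\|^2+\varepsilon.$$
As $\ell<1$, this bounds the number of iterations. Finally,
$$\|\hat x-\bar x\|^2=1-\|\hat x\|^2-2\phi(\hat x)\le1-\ell_+^2\le\rho(2\varepsilon)^2+2\varepsilon.$$

(ii) Choose $\mu\in\mathcal K\cap\Theta$ with $\|\mu-\bar x\|=\rho(0)\le1$. The subspace $V=\ker A\cap\mu^\perp$ has dimension at least $n-m-1$. It contains $\bar x-\mu$ because $\mu\in\mathcal K\cap\Theta$.

Let $Q$ be a uniformly random orthogonal map on $V$ and the identity on $V^\perp$. Then $AQ=A$ and $Q\mu=\mu$. Put
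$$x'=Q\bar x,\qquad C'=\operatorname{conv}\big(\{x'\}\cup(\mu+\varepsilon\mathbb B)\big)\subset Q([\mu,\bar x]+\varepsilon\mathbb B).$$
This is an $\varepsilon$-copy, and $x'-\mu$ is uniform on the sphere of radius $\rho(0)$ in $V$.

Run the algorithm with the oracle of the ball $\mu+\varepsilon\mathbb B$. This run is independent of $Q$. Associate a unit vector $\theta$ with each query: the direction of the linear function, or the direction from $\mu$ to the query point. Associate with the output the direction from $\mu$ to $\hat x$. For the point $\mu$ itself, choose any direction. By (2.1), with the stated probability all these vectors satisfy $|\langle\theta,x'-\mu\rangle|<\varepsilon$.

On this event, the supporting half-space of the ball with normal $\theta$ contains $C'$. So every answer is also the answer for $C'$, and the two runs coincide. Moreover, $x'$ has squared distance at least $\rho(0)^2-\varepsilon^2$ from the line through $\mu$ and $\hat x$. Averaging over $Q$ gives a fixed copy. $\square$

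**Remark 3.1.** For $\varepsilon=(n-m)^{-1/4}$, part (i) takes polynomially many iterations, while part (ii) applies up to $\exp(c\sqrt{n-m})$ queries. Hiding a spike behind a ball is a classical device for oracle lower bounds [6]. Here it is possible precisely at the points where the springback argument stops making progress.

## 4 Recovery from Gaussian measurements

### 4.1 Recovery guarantee for an arbitrary model

**Theorem 4.1 (the factor-two law).** *Let $\mathcal M\subset\mathbb R^n$ be closed, let $\bar x\in\mathcal M$, and let $w$ be given by (1.2). Let $A$ be Gaussian, let $t>0$, and suppose that*
$$q:=\frac{2(w+2+t)^2}{m}<1.$$
*With probability at least $1-e^{-t^2/2}$, the matrix $A$ has $\mathrm{SB}(q,1)$ for $(f_{\mathcal M},1,\bar x)$. On this event, for every $x^0$ and every noise vector with $\|e\|\le\tau$, DCA-springback satisfies*
$$\|x^k-\bar x\|\le q^k\|x^0-\bar x\|+\frac{4\tau}{1-q}.$$

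*Proof.* Let $T$ be the convex hull of $0$ and the unit vectors $(a-\bar x)/\|a-\bar x\|$ with $a\in\mathcal M\setminus\{\bar x\}$. Then $T\subset\mathbb B$ and $w(T)=w$. Assume the event of Lemma 2.1.

Let $a$ be a finitely supported random vector in $\mathcal M$ with mean $u\ne\bar x$. The vector $(u-\bar x)/\mathbb E\|a-\bar x\|$ is a convex combination of the unit vectors above, so it lies in $T$. Hence
$$\|u-\bar x\|\le\|A(u-\bar x)\|+\sqrt{q/2}\;\mathbb E\|a-\bar x\|\le\|A(u-\bar x)\|+\sqrt{\tfrac q2\,\mathbb E\|a-\bar x\|^2}.$$
Since $f_{\mathcal M}(\bar x)=\frac12\|\bar x\|^2$, we have
$$G(u)=\tfrac12\inf\{\mathbb E\|a-\bar x\|^2:\ \mathbb Ea=u\}.\tag{4.1}$$
Taking the infimum over $a$ proves $\mathrm{SB}(q,1)$, and Theorem 3.1 applies. $\square$

**Remark 4.1.** If the supremum in (1.2) also runs over $\bar x\in\mathcal M$, the same proof covers all signals of the model simultaneously. A signal $x^\natural\notin\mathcal M$ is handled by taking a nearest point $\bar x\in\mathcal M$ and increasing $\tau$ by $\|A(x^\natural-\bar x)\|$.

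The factor two has a simple meaning. For a mixture consistent with exact measurements, split the mean squared error $\mathbb E\|a-\bar x\|^2$ into squared bias and variance. The proof shows that the bias accounts for a fraction of at most about $w^2/m$. Identifiability follows once this fraction is below $1$. DCA-springback converges once it is below $1/2$.

### 4.2 On the optimality of the factor two

A *nearest-point oracle* returns a point of $\mathcal M$ closest to a given query point.

**Theorem 4.2 (lower bound).** *Fix $\varepsilon\in(0,1)$, and let $m/\ln n\to\infty$ and $m/n\to0$. There are a random finite subset $\mathcal M$ of the unit sphere and a random signal $\bar x\in\mathcal M$, independent of the Gaussian matrix $A$, with the following properties.*

*(i) With probability tending to one, $m\ge(2-2\varepsilon)w^2$.*

*(ii) Suppose a randomized algorithm is given $A$ and $b=A\bar x$, and makes at most $e^{\varepsilon m/20}$ nearest-point queries. With probability tending to one, its output satisfies $\|\hat x-\bar x\|\ge1-o(1)$.*

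Thus such an algorithm does asymptotically no better than the estimate $\hat x=0$.

*Proof.* Put $H=m/(2-\varepsilon)$ and $N=\lceil e^H\rceil$. Let $\bar x,a_1,\dots,a_N$ be independent uniform unit vectors. Set $\mathcal C=\{a_1,\dots,a_N\}$ and $\mathcal M=\mathcal C\cup\{\bar x\}$.

By (2.1), $\max_i|\langle a_i,\bar x\rangle|\le2\sqrt{H/n}=o(1)$ with probability tending to one. Then all distances $\|a_i-\bar x\|$ equal $\sqrt2+o(1)$, and
$$w\le\frac{\sqrt{2\ln(N+1)}+1}{\sqrt2-o(1)}=(1+o(1))\sqrt H.$$
This proves (i).

Let $h^2=(2-\varepsilon/2)H/n$. We claim that, with probability tending to one,
$$\max_i\langle\theta,a_i\rangle>h\qquad\text{for all unit vectors }\theta.\tag{4.2}$$
This is an inradius estimate of the type in [11]. The density of $\langle\theta,a_i\rangle$ is at least $\frac12(1-s^2)^{n/2}$ on $[-1,1]$. Since $\ln n=o(H)$ and $H=o(n)$,
$$\mathbb P\{\langle\theta,a_i\rangle>h+1/n\}\ge\frac1{2n}\big(1-(h+2/n)^2\big)^{n/2}=e^{-(1-\varepsilon/4+o(1))H}.$$
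The sphere has a $1/n$-net with at most $(3n)^n$ points. So (4.2) fails with probability at most $(3n)^n\exp(-e^{(\varepsilon/4-o(1))H})$, which tends to zero.

Let $P$ be the orthogonal projection onto the row space of $A$. With probability tending to one,
$$\|P\bar x\|^2\le(2-3\varepsilon/4)H/n.\tag{4.3}$$
Condition on $(\mathcal C,A,b)$ satisfying (4.2) and (4.3). Then $\xi=\bar x-P\bar x$ is uniform on a sphere of radius at most one in $\ker A$.

Fix a unit vector $\theta$, and let $\theta'$ be a unit vector in $\ker A$ parallel to $\theta-P\theta$. The Cauchy–Schwarz inequality gives $\langle\theta,\bar x\rangle^2\le\|P\bar x\|^2+\langle\theta',\xi\rangle^2$. By (2.1),
$$\mathbb P\{|\langle\theta,\bar x\rangle|\ge h\}\le\mathbb P\Big\{\langle\theta',\xi\rangle^2\ge\frac{\varepsilon H}{4n}\Big\}\le2e^{-(1-o(1))\varepsilon H/8}.\tag{4.4}$$

Run the algorithm with the oracle of $\mathcal C$, letting both oracles answer the query $0$ by $a_1$. This run is conditionally independent of $\xi$. It makes at most $e^{\varepsilon H/10}$ queries. By (4.4), with probability tending to one, the directions of all nonzero queries and of the output satisfy $|\langle\theta,\bar x\rangle|<h$.

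A nearest point in a subset of the sphere maximizes the inner product with the query. By (4.2), the oracle of $\mathcal M$ therefore gives the same answers. The output is the same as well, and $\|\hat x-\bar x\|^2\ge1-h^2=1-o(1)$. $\square$

### 4.3 Comparison with other methods

No choice of convex penalty gives a bound of order $w^2$. We use the problem of recovering a vector from the list of its entries [1, 9].

**Proposition 4.1.** *Let $\mathcal M$ consist of all rearrangements of $(2^{-1},\dots,2^{-n})$. Then $w^2\le128\ln(2n)$ at every $\bar x\in\mathcal M$. On the other hand, for every convex $f$ that is finite on $\mathcal M$, some $\bar x\in\mathcal M$ has $\delta(f,\bar x)\ge n-1-\ln n$.*

*Proof.* For $a\neq\bar x$ in $\mathcal M$, let $2^{-j}$ be the largest entry placed differently in the two vectors. Then $\|a-\bar x\|\ge2^{-j-1}$ and $\|a-\bar x\|_1\le2^{2-j}$. Hence $w\le8\,\mathbb E\|g\|_\infty\le8\sqrt{2\ln(2n)}$.

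Now let $\bar x$ maximize $f$ on $\mathcal M$. The descent cone of $f$ contains the convex cone generated by $\mathcal M-\bar x$. The polar of the latter consists of the vectors ordered like $\bar x$, and has statistical dimension $\sum_{i\le n}1/i\le1+\ln n$. $\square$

Nearest points in this model are found by sorting. Another example is the set of piecewise constant signals with $s$ jumps. There $w^2=O(s\ln n)$ and nearest points are found by dynamic programming, while total variation minimization can require order $\sqrt{sn}$ measurements [7]. Table 1 summarizes the comparison.

**Table 1.** Gaussian measurements for a general model, to leading order.

| Method | Measurements |
|---|---|
| exhaustive search [12] | $w^2$ suffice |
| any convex penalty | about $n$ may be needed when $w^2=O(\ln n)$ |
| projected gradient descent [19] | $32w^2$ suffice |
| DCA-springback | $2w^2$ suffice |
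| any efficient black-box algorithm | $2w^2$ may be needed |

## 5 Springback penalties of symmetric norms

We now keep a given norm $f$ and subtract the quadratic term, as in [2]. We treat two settings together.

- In the *vector case*, $f$ is a norm on $\mathbb R^n$ invariant under signed permutations. We put $d=n$.
- In the *matrix case*, $f$ is a norm on $\mathbb R^{d\times d}$ invariant under left and right multiplication by orthogonal matrices. We put $n=d^2$, and $\|\cdot\|_1$ denotes the nuclear norm.

In both cases we call these maps *symmetries*. Below, "w.h.p." means with probability tending to one as $n\to\infty$, uniformly in $f$ and $\bar x$.

**Theorem 5.1 (recovery below the convex threshold).** *For every $\varepsilon>0$ there are $\alpha_*,c>0$ such that the following holds for each fixed $\alpha_0\in(0,\alpha_*]$. Let $\bar x\ne0$ and $\delta=\delta(f,\bar x)$ satisfy*
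$$\|\bar x\|_1\ge\varepsilon\sqrt d\,\|\bar x\|,\qquad \varepsilon n\le\delta\le(1-\varepsilon)n.$$
*Let $\alpha=\alpha_0f(\bar x)/\|\bar x\|^2$ and $\|\bar x\|\le R\le2\|\bar x\|$. If*
$$m\ge\delta-c\,\alpha_0n,$$
*then w.h.p. a Gaussian matrix has $\mathrm{SB}(1/2,\beta)$ for $(f+\chi_{R\mathbb B},\alpha,\bar x)$, where $\beta$ depends only on $\varepsilon$ and $\alpha_0$.*

By Theorem 3.1, DCA-springback then recovers $\bar x$ from any starting point. At $m=\lceil\delta-c\alpha_0n\rceil$, minimizing $f$ fails w.h.p. by Section 2.3. Examples include the $\ell_\infty$ norm at sign vectors, the operator norm at orthogonal matrices, and the nuclear norm at well-conditioned matrices of rank $\lfloor\varrho d\rfloor$ with $0<\varrho<1$.

*Proof.* Rescale so that $\|\bar x\|^2=f(\bar x)=n$, and thus $\alpha=\alpha_0$. All constants in the proof are positive and depend only on $\varepsilon$.

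Let $K$ be the closed descent cone. Its polar $K^\circ$ is generated by $\partial f(\bar x)$. Write $g=h+z$ with $h=P_Kg$ and $z=P_{K^\circ}g$, so that $\langle h,z\rangle=0$. Gaussian concentration shows that w.h.p.
$$\|h\|=\sqrt\delta+o(\sqrt n),\qquad \tfrac12\sqrt{\varepsilon n}\le\|h\|,\|z\|\le\sqrt n,\qquad\langle g,\bar x\rangle=o(n).$$
The dual norm of $z$ is $\kappa=\langle z,\bar x\rangle/n\le1$. Therefore
$$\langle Uz,u\rangle\le\kappa f(u)\qquad\text{for every symmetry $U$ and every }u.\tag{5.1}$$

*Step 1: the direction $\hat h=h/\|h\|$ points toward the origin.* We first show that $\|z\|_1\ge c_0\sqrt{dn}$ w.h.p. In the vector case, choose a constant $M$ such that the entries of $g$ exceeding $M$ in modulus have Euclidean norm at most $\frac14\sqrt{\varepsilon n}$ w.h.p. Then
$$\|z\|^2=\langle g,z\rangle\le M\|z\|_1+\tfrac12\|z\|^2.$$
In the matrix case, use $\|z\|^2\le\|g\|_{\rm op}\|z\|_1\le3\sqrt d\,\|z\|_1$.

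Next, choose a symmetry that aligns the sorted moduli, or singular values, of $z$ with those of $\bar x$. Chebyshev's sum inequality and (5.1) give $\kappa n\ge\|z\|_1\|\bar x\|_1/d\ge c_0\varepsilon n$. Since $\langle\bar x,h\rangle=-\kappa n+o(n)$, there is $c_1\le1/2$ such that w.h.p.
$$\kappa\ge2c_1,\qquad\langle\bar x,\hat h\rangle\le-c_1\sqrt n.\tag{5.2}$$

*Step 2: the ray in this direction soon leaves the sublevel set.* Put $\sigma=c_1/8$ and $y=\bar x+\sigma h$. Then $\|y\|\le2\sqrt n$ and $\langle z,y\rangle=\kappa n$. We claim that w.h.p. some symmetry $U$ satisfies
$$\langle Uz,y\rangle\ge\kappa n+c_2n.\tag{5.3}$$

*Vector case.* We may assume $\bar x\ge0$. Applying (5.1) to a single sign change shows that $z_i\ge0$ whenever $\bar x_i>0$. The bounds on $\|z\|_1$, $\|z\|$ and $\|y\|$ give at least $c_3n$ indices $j$ with $|z_j|\ge c_3$ and $|y_j|\le M'$, for a constant $M'\ge2/\varepsilon$.

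The signal has at least $\varepsilon^2n$ positive entries, and at least half of them are at most $M'$. W.h.p., at least $c_4n$ of the latter indices $i$ have $g_i\le-3M'/\sigma$. For these,
$$y_i=\bar x_i+\sigma g_i-\sigma z_i\le-2M'.$$
Form a linear number of disjoint pairs $(i,j)$ of the two kinds. In each pair, replace $(z_i,z_j)$ by $(-|z_j|,\pm z_i)$, using the sign of $y_j$. Each replacement increases the inner product with $y$ by at least $|z_j|(|y_i|-|y_j|)\ge c_3M'$. This proves (5.3).

*Matrix case.* We may assume that $\bar x$ is diagonal, with its first $p$ diagonal entries positive and the others zero. Here $p\ge\varepsilon^2d$. Every element of $K^\circ$ attains equality with $\bar x$ in von Neumann's trace inequality, so the two have a simultaneous ordered singular value decomposition [16]. Hence every such element is block diagonal, and its leading $p\times p$ block is symmetric positive semidefinite and carries its $p$ largest singular values. In particular, the block $z_1$ of $z$ satisfies $\operatorname{tr}z_1\ge(p/d)\|z\|_1$.

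Let $\Omega$ be the skew-symmetric part of the leading $p\times p$ block of $g$, padded with zeros. It is orthogonal to $K^\circ$. So $z=P_{K^\circ}(g-\Omega)$ and $y_0=y-\sigma\Omega$ are jointly independent of $\Omega$. We have
$$\langle\Omega z,y\rangle=\sigma\langle\Omega z,\Omega\rangle+\langle\Omega,y_0z^{\rm T}\rangle.$$
Condition on $g-\Omega$. Diagonalizing $z_1$ shows that $\langle\Omega z,\Omega\rangle/\operatorname{tr}z_1$ is a convex combination of $\frac12\chi^2_{p-1}$ variables, so it is at least $p/4$ w.h.p. The last term is a centered Gaussian with standard deviation at most $\|y_0\|\|z\|=O(d^2)$. Consequently $\langle\Omega z,y\rangle\ge c_5d^{5/2}$ w.h.p.

W.h.p. also $\|\Omega\|_{\rm op}\le3\sqrt d$. Left multiplication by $U=\exp(s\Omega/\sqrt d)$ is a symmetry, and Taylor's formula gives
$$\langle Uz,y\rangle\ge\kappa n+c_5sn-9s^2n.$$
The choice $s=c_5/18$ proves (5.3).

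*Step 3: the width of the bad directions.* Let $T$ be the set of unit vectors $\theta$ such that $G(\bar x+r\theta)\le2r^2$ for some $r\in(0,3\sqrt n]$, with $G$ formed from $f$. Explicitly,
$$\frac{f(\bar x+r\theta)-n}{r}\le\alpha_0(\langle\bar x,\theta\rangle+2r)\le7\alpha_0\sqrt n.\tag{5.4}$$
By (5.1) with $U=I$,
$$\langle g,\theta\rangle\le\langle h,\theta\rangle+\kappa\alpha_0(\langle\bar x,\theta\rangle+2r).\tag{5.5}$$
Put $\eta=\min\{c_1/4,c_2/2\}$ and $\alpha_*=\min\{c_2/15,\eta^2\sqrt\varepsilon/32\}$. There are three cases.

(a) If $\|\theta-\hat h\|\ge\eta$, then (5.5) gives
$$\langle g,\theta\rangle\le(1-\eta^2/2)\|h\|+7\alpha_0\sqrt n\le\|h\|-\alpha_0\sqrt n.$$

(b) Suppose $\|\theta-\hat h\|<\eta$ and $r\ge r_1:=\sigma\|h\|$. Convexity and (5.4) give $\kappa f(\bar x+r_1\theta)\le\kappa n+7\alpha_0n$. But (5.1) and (5.3) give $\kappa f(\bar x+r_1\theta)\ge\kappa n+(c_2-\eta)n$. So this case is impossible.

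(c) If $\|\theta-\hat h\|<\eta$ and $r<r_1$, then $\langle\bar x,\theta\rangle+2r\le-c_1\sqrt n/2$ by (5.2). Hence (5.5) gives $\langle g,\theta\rangle\le\|h\|-c_1^2\alpha_0\sqrt n$.

The supremum of $\langle g,\theta\rangle$ over $T$ is a $1$-Lipschitz function of $g$, so it concentrates around its mean. We conclude that
$$w(T)\le\sqrt\delta-c_1^2\alpha_0\sqrt n+o(\sqrt n).$$
With $c=c_1^2\sqrt\varepsilon/4$, we have $\sqrt m\ge\sqrt\delta-\frac14c_1^2\alpha_0\sqrt n$. Lemma 2.1 with $t=n^{1/4}$ shows that w.h.p. $\|A\theta\|\ge c_1^2\alpha_0/2=:1/\beta$ on $T$.

Finally, every $u\in R\mathbb B$ has $\|u-\bar x\|\le3\sqrt n$. Either $\|u-\bar x\|^2\le G(u)/2$, or the direction of $u-\bar x$ lies in $T$ and $\|u-\bar x\|\le\beta\|A(u-\bar x)\|$. This is $\mathrm{SB}(1/2,\beta)$. $\square$

## 6 Computational aspects

### 6.1 Solving the subproblem with nearest points

To match Theorem 4.2, we must implement (1.3) for $f_{\mathcal M}$ with a nearest-point oracle alone. We use dual subgradient steps with primal averaging, a standard technique [18]. The function $f_{\mathcal M}$ is never evaluated.

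**Algorithm 1.** Fix a step size $\sigma>0$ and an integer $J$. Given $x^k$, set $\lambda_0=0$ and compute, for $j=0,\dots,J-1$,
$$\begin{aligned}
a_j&=\text{a nearest point of }\mathcal M\text{ to }x^k+A^{\rm T}\lambda_j,\\
r_j&=Aa_j-b+\tau\lambda_j/\|\lambda_j\|\qquad(0/0=0),\\
\lambda_{j+1}&=\lambda_j-\sigma r_j.
\end{aligned}$$
Then set $x^{k+1}=\frac1J\sum_{j<J}a_j$.

### 6.2 Convergence

**Theorem 6.1.** *Let $A$ have $\mathrm{SB}(q,1)$ for $(f_{\mathcal M},1,\bar x)$, where $\bar x\in\mathcal M$ and $0<q<1$. Let $L\ge\max\{1,\|A\|_{\rm op}^2\}$, and choose*
$$\sigma=\frac{1-q}{8L},\qquad J=\Big\lceil\frac{64L}{(1-q)^2}\Big\rceil.$$
*Then Algorithm 1 satisfies*
$$\|x^k-\bar x\|\le\Big(\frac{1+q}2\Big)^k\|x^0-\bar x\|+\frac{12\tau}{1-q}.$$

*Proof.* Put $d_k=\|x^k-\bar x\|$, $D^2=\frac1J\sum_j\|a_j-\bar x\|^2$ and $\bar r=\frac1J\sum_jr_j$. Compare the nearest point $a_j$ with $\bar x$, and use $\langle\lambda_j,e\rangle\le\tau\|\lambda_j\|$. This gives
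$$\begin{aligned}
\|a_j-x^k\|^2-\|\bar x-x^k\|^2&\le2\langle\lambda_j,A(a_j-\bar x)\rangle\le2\langle\lambda_j,r_j\rangle\\
&=\frac{\|\lambda_j\|^2-\|\lambda_{j+1}\|^2}\sigma+\sigma\|r_j\|^2.
\end{aligned}$$
The average of the left side over $j$ is $D^2-2\langle x^k-\bar x,x^{k+1}-\bar x\rangle$. Also $\lambda_J=-\sigma J\bar r$ and $\|r_j\|^2\le2L\|a_j-\bar x\|^2+8\tau^2$. Hence
$$\sigma J\|\bar r\|^2+(1-2\sigma L)D^2\le2d_kd_{k+1}+8\sigma\tau^2.\tag{6.1}$$

By (4.1), $G(x^{k+1})\le D^2/2$. Moreover $\|A(x^{k+1}-\bar x)\|\le\|\bar r\|+2\tau$. The springback property therefore yields
$$d_{k+1}\le2\tau+\|\bar r\|+\sqrt{q/2}\,D.$$
Our parameters satisfy
$$q':=\frac2{\sigma J}+\frac q{1-2\sigma L}\le\frac{1+q}2.$$
The Cauchy–Schwarz inequality and (6.1) now give
$$d_{k+1}\le2\tau+\sqrt{\tfrac{q'}2\big(2d_kd_{k+1}+8\sigma\tau^2\big)}\le3\tau+\sqrt{q'd_kd_{k+1}}.$$
Thus $d_{k+1}\le q'd_k+6\tau$, and induction completes the proof. $\square$

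A Gaussian matrix satisfies $\|A\|_{\rm op}^2\le L:=(\sqrt{n/m}+2)^2$ with probability at least $1-e^{-m/2}$. In the setting of Theorem 4.1, the initial error is therefore reduced by a factor $\zeta$, up to the noise term, after
$$O\Big(\frac{n}{m(1-q)^3}\log\frac1\zeta\Big)$$
nearest-point queries and matrix–vector products.

The experiments in [2] suggest that springback recovery is insensitive to the conditioning of the sensing matrix. The following is one precise form of this.

**Corollary 6.1.** *In the setting of Theorem 4.1, the following holds with probability at least $1-e^{-t^2/2}-e^{-m/2}$. Let $A'$ be any matrix with $\ker A'\subset\ker A$, possibly chosen with knowledge of $A$ and $\bar x$. Then $\bar x$ is recovered from $(A',A'\bar x)$ with the same number of queries, without knowledge of $A$.*

*Proof.* Let $P$ be the orthogonal projection onto the row space of $A'$. The data determine $P$ and $P\bar x$. Since $\|Av\|=\|APv\|\le\sqrt L\|Pv\|$, the matrix $\sqrt LP$ has $\mathrm{SB}(q,1)$. Apply Theorem 6.1 to it with $\tau=0$. $\square$

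## 7 Conclusion

For any signal model with a nearest-point oracle, efficient recovery costs at most a factor two over Gordon's bound for exhaustive search. No efficient black-box algorithm can guarantee a smaller factor, and the springback penalty attains it. The same iteration has the optimal black-box error for a convex constraint, and it improves on symmetric norms in the proportional regime.

We have shown the factor two to be sharp when $\ln n\ll m\ll n$. The optimal black-box threshold when $w^2$ is proportional to $n$ remains open.
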